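# A Dichotomy for Graphical Bandits: Efficient √T Regret Whenever Optimization Is Tractable

Claude

*Autonomous unpublished manuscript*

## Abstract

We classify graphical bandit problems by the types of potentials and hard constraints they may contain. For every finite set of types, either optimizing a fully known model is NP-hard, or a polynomial-time algorithm has regret $\mathrm{poly}(n)\cdot\widetilde O(\sqrt T)$ on $n$ variables. The interaction graph may be unknown and of any treewidth. The result holds for adversarial contexts, and also for adversarial potentials without contexts. Our main tool is a randomized rounding of a linear programming relaxation that never increases the expected loss, yet recovers the fractional loss from a single observation, without bias and with polynomially bounded weights.

## 1 Introduction

In a graphical bandit problem the learner assigns values to many variables and sees only a noisy sum of unknown local potentials. Amin, Kearns and Syed (2011) gave an efficient algorithm with regret $\widetilde O(T^{2/3})$ when the action variables interact along a known graph of bounded treewidth. They asked whether $\widetilde O(\sqrt T)$ is efficiently attainable, and whether the graph must be known. They also observed that some restriction is unavoidable, because optimizing a known model can be NP-hard.

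One can restrict either the graph or the potentials. For a known graph of bounded treewidth, later work on linear bandits gives the $\sqrt T$ rate. We settle the second kind of restriction, which is the one that makes optimization possible in dense models.

Fix a finite set $\Gamma$ of potential types, which may include hard constraints. Our main result is that **if optimization over $\Gamma$ is not NP-hard, then regret $\mathrm{poly}(n)\cdot\widetilde O(\sqrt T)$ is attainable in polynomial time on all graphs.** The learner is told which actions are feasible. It is not told which potentials are present, where they are, or how strong they are. The rate in $T$ is optimal up to logarithms whenever there is anything to learn. The degree of the polynomial depends on $\Gamma$ and can be large.

The obstacle is that efficient $\sqrt T$ algorithms for linear bandits optimize objectives other than the true loss, such as estimates, perturbations and differences of losses. These operations preserve the graph, but they do not preserve the types of potentials. Negating a minimum cut problem, for example, gives a maximum cut problem. We therefore run the linear bandit algorithm on a relaxation, and show that playing a fractional point can be simulated by playing real actions.

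## 2 Related Work

Efficient $\sqrt T$ regret is known when *every* linear objective can be optimized over the actions. This holds with adversarial contexts (Agrawal and Goyal, 2013; Zhu et al., 2022) and with adversarial losses (Abernethy et al., 2012; Ito et al., 2019). Reductions whose oracle works only on a cone of valid objectives give $T^{2/3}$ (Kakade et al., 2009; Garber, 2017; Hazan et al., 2018). Hazan et al. ask for an efficient $\sqrt T$ algorithm in that setting. We obtain this rate for every cone defined by a tractable language, though not by a black-box reduction.

For Boolean submodular losses, Hazan and Kale (2012) obtained $T^{2/3}$. The $\sqrt T$ rate follows by applying bandit convex optimization (Bubeck et al., 2017) to the Lovász extension. That method ignores the arity of the potentials, and Section 8 shows that no such method covers all tractable languages. We know of no earlier efficient $\sqrt T$ bound for sums of 3-submodular potentials, or of potentials submodular on a general finite lattice.

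Offline optimization was classified by Thapper and Živný (2016) for finite costs. The general case is due to Kozik and Ochremiak (2015), Kolmogorov, Krokhin and Rolínek (2017), Bulatov (2017) and Zhuk (2020). We use this classification and borrow several ideas:

- Giving each variable its own domain comes from Kolmogorov et al., and isolating values by unary costs from Huber et al. (2014).
- Obtaining near-unanimity by averaging follows Dalmau et al. (2018).
- Lemma 1(b) is the decomposition method of Carr and Vempala (2002).
- The first step of Lemma 3 adapts the proof that near-unanimity implies congruence distributivity (Mitschke, 1978).

Our Theorem 2 is related to ideal membership, which asks whether a low-degree polynomial vanishes on all solutions of a constraint problem (Mastrolilli, 2021; arXiv:2612.40016). For regret we need a quantitative statement: a polynomial that is small on a few chosen solutions is at most polynomially larger on all of them.

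## 3 Preliminaries

There are $n\ge2$ action variables and at most $n$ context variables, with values in a set $D$ of size $m$. We use losses in place of payoffs.

A *pattern* $\beta$ is an assignment to some of the variables, and $1_\beta$ is its indicator. For $S\subseteq D^n$, let $S_U$ be the projection of $S$ onto the variables $U$. Let $S^\beta$ be the set of points of $S$ that extend $\beta$.

A function has *degree* at most $k$ if it is a sum of functions of at most $k$ variables each. Fix a default value in $D$. The indicators of the patterns that have size at most $k$ and avoid this value form a basis for such functions. By inclusion–exclusion, a $[0,1]$-valued function has coefficients of size at most $2^k$ in this basis.

### 3.1 Learning Protocol

A *language* $\Gamma$ is a finite set of functions on $D$, of arity at most $k$, with values in $\mathbb Q\cup\{\infty\}$. A *term* is a member of $\Gamma$ applied to a tuple of action variables. A *hard constraint* requires a given term to be finite. In each round $t=1,\dots,T$:

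1. Nature reveals a context $x_C^t$ and hard constraints defining a nonempty set $X^t\subseteq D^n$. Both may depend on the past.
2. The learner chooses $x^t\in X^t$.
3. The learner observes a loss $f^t\in[0,1]$ with conditional mean $F(x^t,x_C^t)$.

The regret is
$$R(T)=E\Big[\sum_{t=1}^T \Big(F(x^t,x_C^t)-\min_{x\in X^t}F(x,x_C^t)\Big)\Big].$$
Taking $X^t=D^n$ gives the protocol of Amin et al.

### 3.2 Assumption on the Loss Function

A term is *admissible* for a feasible set $X$ if it is finite on $X$. We replace its infinite values outside $X$ by zero. An *admissible loss* is a constant plus a nonnegative combination of admissible terms.

**Assumption 1.** *The unknown function $F$ is $[0,1]$-valued and has degree at most $k$. In each round, $F(\cdot,x_C^t)$ agrees on $X^t$ with an admissible loss.*

Nothing is assumed about which variables interact. The potentials may range over any rational polyhedral cone, by taking its generators as $\Gamma$.

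Throughout, constants depend only on $\Gamma$ and $k$, and *poly* denotes a quantity bounded by $n^{O(1)}$. Running times may also depend polynomially on the bit length of the input.

### 3.3 Tractable Languages

Operations on $D$ act on tuples coordinatewise. A distribution $\omega$ on $s$-ary operations *improves* a function $h$ if, for all $a^1,\dots,a^s$,
$$E_{\gamma\sim\omega}\,h(\gamma(a^1,\dots,a^s))\le \frac1s\sum_{l=1}^s h(a^l).$$
This property is preserved by nonnegative combinations and by minimizing over some of the variables. An operation is *idempotent* if $\gamma(a,\dots,a)=a$. It is *cyclic* if rotating its arguments does not change its value.

We call $\Gamma$ *tractable* if there is a set $D'\subseteq D$ with two properties:

- Every sum of terms has the same minimum over $D'$ as over $D$.
- Some distribution $\omega$ on idempotent cyclic operations of arity $s\ge2$ improves the restriction to $D'$ of every member of $\Gamma$.

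**Fact 1** (Kozik and Ochremiak, 2015). *If $\Gamma$ is not tractable, then minimizing a sum of terms is NP-hard.*

**Fact 2** (Kolmogorov et al., 2017; part (a) also uses Bulatov, 2017, or Zhuk, 2020). *Fix a finite language improved by such an $\omega$, and let $H$ be a positively weighted sum of its terms.*

*(a) A minimizer of $H$ can be found in polynomial time.*

*(b) Give each variable a distribution on the values it takes in assignments of finite cost. Give each term a distribution on tuples that has these marginals. Then $\min H$ is at most the weighted sum of the expected costs of the terms.*

Until Section 8, $\Gamma$ is tractable. We restrict the action variables to $D'$ and rename it $D$. This preserves the minimum of every admissible loss: add the terms that define $X$ with weight $\epsilon$, approximate the weights by rationals, and let $\epsilon\to0$. We may take $\omega$ rational. It also improves hard constraints and the constraints $x_j=a$, viewed as $\{0,\infty\}$-valued functions. By Fact 2(a), all projections of $X$ of constant size can be computed in polynomial time.

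For an example, suppose each slot on a page is blank or shows one of three brands, so $D=\{0,1,2,3\}$. Set $a\sqcap a=a\sqcup a=a$ and $a\sqcup0=0\sqcup a=a$, and let all other values of $\sqcap$ and $\sqcup$ be $0$. The functions improved by the uniform distribution on $\{\sqcap,\sqcup\}$ are called *3-submodular* (Huber and Kolmogorov, 2012). One such potential charges a pair of slots 2 for showing different brands and 1 if exactly one is blank. Our result applies however many pairs interact.

### 3.4 Local Distributions

Let $Q_\ell(S)$ be the set of families $q=(q_U)_{|U|\le \ell}$ of distributions $q_U$ on $S_U$ that are consistent under marginalization. This is a Sherali–Adams relaxation, and it contains the marginals of every distribution on $S$.

Write $q(\beta)$ for the mass of a pattern. For $G=\sum_UG_U$ of degree at most $\ell$, let $q[G]=\sum_U E_{q_U}G_U$. Expanding each $G_U$ in the basis above shows that this does not depend on the decomposition. We also write $p[G]$ for the integral of $G$ against a distribution or signed measure $p$.

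**Lemma 1.** *Let $X$ be a feasible set and let $\beta$ be a pattern, possibly empty, with $X^\beta\neq\emptyset$.*

*(a) If $q\in Q_k(X^\beta)$, then $q[F]\ge\min_{X^\beta}F$ for every loss $F$ admissible for $X$.*

*(b) Suppose rationals $b_f$, one for each admissible term $f$, satisfy $\sum_f w_fb_f\ge\min_{X^\beta}\sum_f w_ff$ for all $w\ge0$. Then in polynomial time we can find a distribution $p$ on poly points of $X^\beta$ with $p[f]\le b_f$ for all $f$.*

*Proof.* For (a), apply Fact 2(b) to the sum of $F$, the hard constraints and the constraints fixing $\beta$. Real weights follow by continuity.

For (b), minimize $\lambda$ over distributions $p$ on $X^\beta$, subject to $p[f]\le b_f+\lambda$ for all $f$. By duality and the hypothesis, the optimum is at most zero. The dual has poly variables, and Fact 2(a) solves its separation problem. The ellipsoid method therefore yields a basic optimal primal solution. Its support has size at most one more than the number of terms. □

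## 4 Algorithm Overview

We want to run a linear bandit algorithm on a polytope of local distributions. When it requests $q$, Lemma 1 rounds $q$ to a random action whose expected loss is no larger. That suffices for exploitation. However, the algorithm needs feedback about $q[F]$, and rounding changes the loss by an unknown amount.

We recover $q[F]$ by writing $q$ as a *signed* combination of feasible actions. Each action must be played with probability comparable to its coefficient. These plays must also be affordable for all admissible losses at once.

In Section 5, `Reduce` shrinks the feasible set without losing any optimum. The smaller set has a near-unanimity operation, and closing a set of actions under this operation increases their suboptimality by at most a polynomial factor.

In Section 6, `Interpolate` gives a formula for low-degree functions on any set closed under such an operation. The formula has polynomially bounded coefficients and applies approximately to local distributions.

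In Section 7, `Simulate` uses this formula at each scale of probability in $q$, so that expensive actions receive small coefficients.

## 5 Reduction Subroutine

Fix a feasible set $X$, and write $F^*=\min_XF$.

Let $R$ be a relation of arity at most $k$ that is closed under the operations in the support of $\omega$. Each $X_U$ with $1\le|U|\le k$ is such a relation. A *face* of $R$ is the set of minimizers of some function $h:R\to\mathbb R$ improved by $\omega$. Faces are closed under the support of $\omega$, and $R$ is itself a face.

For each face $\Phi$ of $R$, fix a rational improved function $h_\Phi\ge0$ with zero set $\Phi$, and set $h_\Phi=\infty$ outside $R$. The number of pairs $(R,\Phi)$ is constant.

For nonempty $Z\subseteq X$, define $\mathrm{hull}(Z)$ as the set of $y$ with the following property: whenever $1\le|U|\le k$, the tuple $y_U$ lies in every face of $X_U$ that contains $Z_U$. Since hard constraints have arity at most $k$, we have $\mathrm{hull}(Z)\subseteq X$.

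**Lemma 2.** *For every admissible $F$ and every $y\in\mathrm{hull}(Z)$,*
$$F(y)-F^*\le\mathrm{poly}\cdot\max_{z\in Z}\,(F(z)-F^*).$$

*Proof.* For $a\in X_U$, let $h_U(a)=\min\{F(x)-F^*:x\in X,\ x_U=a\}$. This function is nonnegative and improved by $\omega$.

By Lemma 1(a), the linear program $\min\{q[F]:q\in Q_k(X)\}$ has value $F^*$. Its optimal reduced costs are functions $\varphi_U\ge0$ on $X_U$ with $F(x)-F^*=\sum_U\varphi_U(x_U)$ on $X$. It follows that $\varphi_U\le h_U$, and so
$$F(y)-F^*\le\sum_{|U|\le k}h_U(y_U).$$

The nonnegative improved functions on $X_U$ form a polyhedral cone. If a generator $h$ vanishes on $Z_U$, its zero set is a face containing $Z_U$, so $h(y_U)=0$. Hence, for some $c$, the inequality
$$h(y_U)\le c\sum_{a\in Z_U}h(a)$$
holds for all generators, and therefore on the whole cone. Only constantly many triples $(X_U,Z_U,y_U)$ are possible, so $c$ can be taken constant. Apply this to $h_U$, use $h_U(z_U)\le F(z)-F^*$, and sum over $U$. □

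An operation $g$ of arity $r\ge3$ is a *near-unanimity* operation if $g(a,\dots,a,b,a,\dots,a)=a$ for all $a,b$ and every position of $b$. A *coordinatewise map* has the form $\pi(x)=(\pi_1(x_1),\dots,\pi_n(x_n))$.

A tractable language need not be preserved by any near-unanimity operation. Horn clauses and linear equations are examples. Nevertheless, the part of $X$ that matters for optimization always is.

**Theorem 1.** *There is a constant $r$ and a polynomial-time algorithm* `Reduce` *that, given $X$, returns the following:*

- *maps $e_j:X_j\to X_j$, each equal to the identity on its image $D_j$, such that $Y=e(X)\subseteq X$;*
- *an $r$-ary near-unanimity operation $g_j$ on each $D_j$.*

*For every $Z$, the set $\mathrm{hull}(Z)$ is closed under $e$, and $\mathrm{hull}(Z)\cap Y$ is closed under $g=(g_1,\dots,g_n)$. Moreover, $Y$ contains a minimizer of every admissible loss.*

*Proof.* Let $\mathcal M$ be the set of coordinatewise maps $\pi$, with $\pi_j:X_j\to X_j$, that send each face of each $X_U$ into itself. This set contains the identity and is closed under composition. Its members preserve every hull.

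Treat the entries $\pi_j(a)$ as variables, and define
$$H(\pi)=\sum_{1\le|U|\le k}\ \sum_{\Phi\text{ a face of }X_U}\ \sum_{a\in\Phi}h_\Phi\big((\pi_j(a_j))_{j\in U}\big).$$
Then $H\ge0$, with equality exactly on $\mathcal M$. A constant map with value in $X$ has finite cost. So the values that $\pi_j(a)$ takes at finite cost are exactly those in $X_j$.

*Constructing $e$.* Start with the identity. If some $\pi\in\mathcal M$ identifies two elements of some $e_j(X_j)$, replace $e$ by $\pi\circ e$. We can test this by merging two variables of $H$ and using Fact 2(a). After at most $nm$ replacements, every member of $\mathcal M$ is injective on every $D_j=e_j(X_j)$. In particular $e_j$ permutes $D_j$. Replacing $e$ by $e^{m!}$ makes it the identity there.

*Isolating values.* The restrictions of the maps $e\circ\pi$, for $\pi\in\mathcal M$, to the sets $D_j$ are permutations. They are closed under composition, so they form a group $\mathcal G$. We claim that $\mathcal G$ is trivial.

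Merge the variables $\pi_j(a)$ and $\pi_j(b)$ of $H$ whenever $e_j(a)$ and $e_j(b)$ lie in the same orbit of $\mathcal G$. Constant maps still have finite cost. For uniformly random $\rho\in\mathcal G$, the map $\rho\circ e$ lies in $\mathcal M$, and its entry at $(j,a)$ is uniform on the orbit of $e_j(a)$. Merged variables thus have equal marginals, and every term has expected cost zero. By Fact 2(b), the merged instance has a solution of cost zero. This is a member of $\mathcal M$ that is constant on orbits. It is also injective on each $D_j$, so all orbits are singletons, proving the claim.

For $a\in D_j$, let $\Phi_{j,a}=\{\pi_j(a):\pi\in\mathcal M\}$. This is the zero set of $b\mapsto\min\{H(\pi):\pi_j(a)=b\}$, a function that is finite on $X_j$ and improved by $\omega$. So $\Phi_{j,a}$ is a face of $X_j$ containing $a$. By the claim,
$$e_j(\Phi_{j,a})=\{a\}.\tag{1}$$

*Constructing $g$.* Take a complete $s$-ary tree of depth $u$. Draw one operation from $\omega$ for each level, independently, and use it at every node of that level. This gives a random operation $g_0$ of arity $r=s^u$.

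By idempotence and cyclicity, $g_0(a,\dots,b,\dots,a)$ does not depend on the position of $b$. Let $\Phi$ be a face of a unary relation $R$, and let $a\in\Phi$ and $b\in R$. Applying the improvement inequality level by level gives
$$E\,h_\Phi(g_0(b,a,\dots,a))\le h_\Phi(b)/r.$$
Take $u$ to be a large enough constant. Markov's inequality and a union bound give one $g_0$ such that $g_0(b,a,\dots,a)\in\Phi$ for all such $R,\Phi,a,b$.

Let $g_j$ be the restriction of $e_j\circ g_0$ to $D_j$. By (1), it is a near-unanimity operation. Both $e$ and $g_0$ preserve faces, which gives the closure properties. Finally, if $x$ is a minimizer of $F$, then so is $e(x)$, by Lemma 2 with $Z=\{x\}$. □

## 6 Interpolation Subroutine

Call a set *closed* if it is closed under $g$. We use two standard facts about an $r$-ary near-unanimity operation:

- A tuple belongs to a closed set if each of its projections onto fewer than $r$ coordinates belongs to the corresponding projection of the set (Baker and Pixley, 1975).
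- A system of closed constraints of constant arity can be solved in polynomial time (Jeavons et al., 1998).

Both facts allow the operation to depend on the coordinate. Indeed, there are constantly many possible pairs $(D_j,g_j)$, and they extend to one near-unanimity operation on their disjoint union.

We represent a closed set $S$ by its projections onto fewer than $r$ coordinates. Each $S^\beta$ is closed, and its representation can be computed from that of $S$. We can also represent the closure of an explicit list of points, since closure commutes with projection.

### 6.1 Contracting a Closed Set

Let $S$ be nonempty and closed. For variables $i$ and $j$, possibly equal, form the bipartite graph with sides $S_i$ and $S_j$ and edges $\{(x_i,x_j):x\in S\}$. Say that $j$ is *tied* to $i$ if this graph is disconnected. In that case, fixing $x_i$ to any value strictly reduces the set of values available to $x_j$.

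Let $\mathcal E$ be the set of coordinatewise maps $S\to S$, viewed as vectors with entries $\pi_j(a)$ for $a\in S_j$. It is closed, and it contains the identity and all constant maps. An *$i$-move* passes from $\pi\in\mathcal E$ to any $\pi'\in\mathcal E$ such that $\pi'_j=\pi_j$ for all $j$ not tied to $i$.

**Lemma 3.** *Let $N=n(nm^2+1)^{r-1}$. In polynomial time we can find $\pi^0,\dots,\pi^N\in\mathcal E$ and variables $i_1,\dots,i_N$ such that $\pi^0$ is the identity, $\pi^N$ is constant, and step $t$ is an $i_t$-move.*

*Proof.* We first show that any $\pi,\pi'\in\mathcal E$ are joined by moves, by induction on the size of the set $J$ of entries where they differ.

Choose $(i,a)\in J$. If the pair is not an $i$-move, some $(j,b)\in J$ has $j$ not tied to $i$. The bipartite graph then contains a walk from $\pi_i(a)\in S_i$ to $\pi'_j(b)\in S_j$. Lift its edges to points of $S$, and regard these points as constant maps. This gives a sequence $\pi=\zeta^0,\zeta^1,\dots,\zeta^v=\pi'$ in $\mathcal E$ whose consecutive members agree at $(i,a)$ or at $(j,b)$.

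Now consider
$$g(\pi',\dots,\pi',\zeta,\pi,\dots,\pi).$$
Let $\zeta$ run through the sequence in the first position, then in the second, and so on. This leads from $\pi$ to $\pi'$ within $\mathcal E$. Entries outside $J$ never change, by near-unanimity. Each step also leaves $(i,a)$ or $(j,b)$ unchanged. So the induction hypothesis applies to every step.

To bound the length, let $i_t$ cycle through the variables. Let $\mathcal E_t$ be the set reachable from the identity by moves of types $i_1,\dots,i_t$. These sets increase with $t$. They are closed, because $g$ can be applied to $r$ sequences term by term.

If $\mathcal E_{t+n}=\mathcal E_t$, then no move leaves $\mathcal E_t$, so $\mathcal E_t=\mathcal E$. Otherwise $\mathcal E_{t+n}$ contains a new pattern on fewer than $r$ entries. There are at most $(nm^2+1)^{r-1}$ such patterns, so $\mathcal E_N=\mathcal E$.

Finally, the required sequence is a solution of a system of closed constraints. These fix the two endpoints, impose the equalities that define each move, and require $\pi^t_U(a)\in S_U$ for $a\in S_U$ and $|U|<r$. □

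### 6.2 The Interpolation Formula

**Theorem 2.** *Fix a constant $\ell$. Given a nonempty closed set $S$, a polynomial-time algorithm* `Interpolate` *returns an operator*
$$IG(x)=\sum_\alpha\sigma_\alpha\,\chi_\alpha(x)\,G(y_\alpha)$$
*with poly summands. Here $\sigma_\alpha=\pm1$, $y_\alpha\in S$, and $\chi_\alpha$ is a product of at most $\ell(m-1)$ indicators $1[x_i=a]$.*

*If $G:D^n\to[-1,1]$ depends on at most $\ell$ variables, then $G-IG$ is a sum of error terms with these properties:*

- *each depends on at most $\ell m$ variables;*
- *each vanishes on $S$;*
- *their supremum norms sum to at most poly.*

*In particular, $G=IG$ on $S$ for every $G$ of degree at most $\ell$.*

*Proof.* Define the *weight* of a set $P$ of variables in $S$ as $\sum_{j\in P}(|S_j|-1)$. By induction on $w$, we construct $I_{S,w}$ with at most $(3mN)^w$ summands, each having at most $w$ indicators. For $G$ bounded by 1 and depending on a set $P$ of weight at most $w$, its error terms will vanish on $S$, depend on at most $|P|+w$ variables, and have total norm at most $2(3mN)^w$. Taking $w=\ell(m-1)$ then proves the theorem.

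For $w=0$, choose $y\in S$ and set $I_{S,0}G=G(y)$. The only error term is $G-G(y)$.

For $w\ge1$, take the maps of Lemma 3, and let $y$ be the value of $\pi^N$. Extend them to coordinatewise maps of $D^n$, keeping $\pi^0$ the identity and $\pi^N$ constant. Put $G_t=G\circ\pi^{t-1}-G\circ\pi^t$. Then $G=G(y)+\sum_tG_t$, and each $G_t$ depends only on $P$ and is bounded by 2. Define
$$I_{S,w}G=G(y)+\sum_{t=1}^N\ \sum_{a\in S_{i_t}}1[x_{i_t}=a]\cdot I_{S^{x_{i_t}=a},\,w-1}\,G_t .$$
A value of $G_t$ on $S$ is a difference of two values of $G$ on $S$. So the operator has the required form, with at most $1+2mN(3mN)^{w-1}\le(3mN)^w$ summands.

Consider the error contributed by step $t$. If no variable of $P$ is tied to $i_t$, then $G_t$ vanishes on $S$. Its contribution to the formula is zero, and $G_t$ is itself a valid error term.

Otherwise $P$ has weight at most $w-1$ in every set $S^{x_{i_t}=a}$, and we apply the induction hypothesis to $G_t/2$. Multiplying each resulting error term by $1[x_{i_t}=a]$ adds at most one variable and makes the term vanish on all of $S$. The only other error term is $1[x_{i_t}\notin S_{i_t}]\,G_t$.

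The total norm is at most $N\big(2+4m(3mN)^{w-1}\big)\le2(3mN)^w$. The recursion has constant depth, so it runs in polynomial time. □

## 7 The Bandit Algorithm

Let $K=km^2$ and $Q=Q_{K+k}(Y)$. Since $Y_U=e(X_U)$, an explicit description of $Q$ can be computed in polynomial time. The next theorem shows that every point of $Q$ can be played by proxy.

**Theorem 3.** *There is a bound $B=\mathrm{poly}$ and a polynomial-time algorithm* `Simulate` *that, given a rational $q\in Q$, returns a distribution $p$ on $X$ and weights $W(x)\in[-B,B]$ such that*

*(a) $p[F]\le q[F]$ for every admissible loss $F$;*

*(b) $p[WG]=q[G]$ for every function $G$ of degree at most $k$.*

*Proof.* For admissible $F$, write $\Delta_F=q[F]-F^*$. None of the objects constructed below depends on $F$.

*Step 1: witnesses for patterns.* Let $\beta$ be a pattern of size at most $K$ with $q(\beta)>0$. Conditioning $q$ on $\beta$ gives $q^\beta\in Q_k(X^\beta)$. By Lemma 1, we can find a distribution $p^\beta$ on poly points of $X^\beta$ with $p^\beta[F]\le q^\beta[F]$ for all admissible $F$. Let $z^\beta$ be its most likely point.

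As $\beta'$ ranges over the positive-mass patterns on the same variables as $\beta$, we have $\Delta_F=\sum_{\beta'}q(\beta')(q^{\beta'}[F]-F^*)$. Every summand is nonnegative. Therefore
$$F(z^\beta)-F^*\le\mathrm{poly}\cdot(q^\beta[F]-F^*)\le\mathrm{poly}\cdot\Delta_F/q(\beta).$$

*Step 2: scales.* List these patterns as $\beta_1,\dots,\beta_L$ in order of mass, beginning with the empty pattern. Write their masses as $1=\tau_1\ge\dots\ge\tau_L$, and set $\tau_{L+1}=0$. Note that $L\le\mathrm{poly}$.

Let $S(i)$ be the closure of $\{e(z^{\beta_1}),\dots,e(z^{\beta_i})\}$. By Theorem 1, it lies in the hull of $\{z^{\beta_1},\dots,z^{\beta_i}\}$. Lemma 2 gives
$$F(y)-F^*\le\mathrm{poly}\cdot\Delta_F/\tau_i\qquad\text{for all }y\in S(i).\tag{2}$$
Each $\beta_j$ occurs in $Y$, so $e$ fixes its values and $e(z^{\beta_j})$ extends it. Hence any pattern of size at most $K$ that does not occur in $S(i)$ has mass at most $\tau_{i+1}$.

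*Step 3: approximation at each scale.* Apply Theorem 2 to $S(i)$ with $\ell=km$, and define a signed measure on $S(i)$ by
$$\mu_i=\sum_\alpha\sigma_\alpha\,q[\chi_\alpha]\,\delta_{y_\alpha}.$$
Let $G$ depend on at most $km$ variables, with $|G|\le1$. Then $q[G]-\mu_i[G]=q[G-IG]$. Each error term is supported on at most $m^K$ patterns, none of which occurs in $S(i)$. Thus
$$|q[G]-\mu_i[G]|\le\mathrm{poly}\cdot\tau_{i+1}.\tag{3}$$
This also holds for $i=0$, with $\mu_0=0$.

*Step 4: small coefficients.* The signed measure $\mu_i-\mu_{i-1}$ is supported on $S(i)$. Apply Theorem 2 to $S(i)$ again, now with $\ell=k$, obtaining triples $(\sigma'_\alpha,\chi'_\alpha,y'_\alpha)$. This formula is exact on $S(i)$. So for every $G$ of degree at most $k$,
$$(\mu_i-\mu_{i-1})[G]=\sum_\alpha\sigma'_\alpha\,(\mu_i-\mu_{i-1})[\chi'_\alpha]\;G(y'_\alpha).$$
Each $\chi'_\alpha$ depends on at most $km$ variables. By (3), every coefficient on the right has size at most $\mathrm{poly}\cdot\tau_i$.

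Also by (3), $\mu_L[G]=q[G]$. Summing over $i$ gives an identity with poly summands,
$$q[G]=\sum_\alpha c_\alpha G(y_\alpha),$$
in which each $\alpha$ has a scale $i$ with $y_\alpha\in S(i)$ and $|c_\alpha|\le\mathrm{poly}\cdot\tau_i$. The factor $\tau_i$ cancels the one in (2). So for a suitable $B=\mathrm{poly}$,
$$\sum_\alpha|c_\alpha|\le B/2,\qquad\sum_\alpha|c_\alpha|\,(F(y_\alpha)-F^*)\le B\,\Delta_F.$$

*Step 5: completing the distribution.* Let $\nu=B^{-1}\sum_\alpha|c_\alpha|\delta_{y_\alpha}$, and let $\lambda\le1/2$ be its total mass. The last inequality says that
$$\frac{q[F]-\nu[F]}{1-\lambda}\ge F^*\qquad\text{for every admissible }F.$$
Apply Lemma 1(b) with $b_f=(q[f]-\nu[f])/(1-\lambda)$ to obtain a distribution $p'$. Then $p=\nu+(1-\lambda)p'$ satisfies (a).

On the support of $p$, put $W(x)=\sum_{\alpha:y_\alpha=x}c_\alpha/p(x)$. This gives (b), and $|W|\le B$ because $p\ge\nu$. □

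By (b), $q[G]$ depends only on the values of $G$ on $X$. So (a) also holds for any degree-$k$ function that agrees on $X$ with an admissible loss.

---
**Algorithm 1** `ProxyBandits`

---
**Given:** a linear bandit algorithm $\mathcal L$. In each round $t$:

1. Observe $x_C^t$ and $X^t$. Run `Reduce` and form the polytope $Q^t$.
2. Ask $\mathcal L$ for a point $q^t\in Q^t$.
3. Run `Simulate` on $q^t$ to obtain $p$ and $W$.
4. Play $x^t\sim p$ and observe $f^t$.
5. Report the loss $W(x^t)f^t$ to $\mathcal L$.

---

Our subroutines use exact rational arithmetic. As usual, we suppress the finite-precision details of $\mathcal L$.

**Theorem 4.** *Let $\Gamma$ be tractable. Under Assumption 1,* `ProxyBandits` *with linear Thompson sampling as $\mathcal L$ runs in polynomial time per round and has regret $R(T)\le\mathrm{poly}(n)\cdot\widetilde O(\sqrt T)$.*

*Proof.* We use the following result of Agrawal and Goyal (2013). Suppose finite sets of feature vectors in the unit ball of $\mathbb R^d$ are chosen adaptively. Suppose feedback is bounded by a constant and has conditional mean $\theta\cdot\psi$, where $\psi$ is the chosen vector and $\|\theta\|\le1$. Then linear Thompson sampling has regret $\widetilde O(d^2\sqrt T)$, regardless of the number of vectors, using one linear optimization per round.

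Write $F=\sum_\beta\theta_\beta1_\beta$ in the basis of Section 3. There are $d=\mathrm{poly}$ coefficients, each of size at most $2^k$. Give each vertex $q$ of $Q^t$ the features $\psi_\beta=q[1_\beta(\cdot,x_C^t)]\in[0,1]$. Optimization over these vectors is a linear program of polynomial size.

By Theorem 3(b), the reported loss lies in $[-B,B]$ and has conditional mean $q^t[F(\cdot,x_C^t)]=\theta\cdot\psi$. After rescaling by polynomial factors, we obtain
$$E\sum_t\Big(q^t[F(\cdot,x_C^t)]-\min_{q\in Q^t}q[F(\cdot,x_C^t)]\Big)\le\mathrm{poly}\cdot\widetilde O(\sqrt T).$$
By Theorem 3(a), the first quantity in each summand is at least the learner's expected loss. By Theorem 1, the second is at most $\min_{X^t}F(\cdot,x_C^t)$. □

### 7.1 Adversarial Potentials

Now suppose that $X$ is fixed and there are no contexts. An adversary chooses admissible $[0,1]$-valued losses $F^1,\dots,F^T$ in advance, each with its own graph. Regret is measured against the best fixed action.

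**Theorem 5.** *If $\Gamma$ is tractable, a polynomial-time algorithm has expected regret $\mathrm{poly}(n)\sqrt T\log T$ in this setting, for $T\ge2$.*

*Proof.* For $\mathcal L$ we take the algorithm of Abernethy et al. (2012), and check that it tolerates our feedback. Let $Q$ have $M$ coordinates and dimension $d$. The case $d=0$ is trivial. Let $\Psi(q)=-\sum_\beta\log q(\beta)$ on the relative interior of $Q$, and set
$$c^t=\arg\min_{q\in Q}\ \eta\sum_{t'<t}\hat\theta^{t'}\cdot q+\Psi(q).$$
Write $\|\cdot\|_t$ for the dual Hessian norm at $c^t$. Their full-information theorem states that if $\eta\|\hat\theta^t\|_t\le1/4$ for all $t$, then for every $u\in Q$,
$$\sum_t\hat\theta^t\cdot(c^t-u)\le2\eta\sum_t\|\hat\theta^t\|_t^2+\frac{\Psi(u)-\Psi(c^1)}{\eta}.$$

Take a basis of the directions of $Q$ that is orthonormal for $\nabla^2\Psi(c^t)$. Choose $v^t$ uniformly from this basis and its negatives. Request $q^t=c^t+v^t\in Q$, and set
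$$\hat\theta^t=d\,W(x^t)f^t\,\nabla^2\Psi(c^t)v^t.$$
By Theorem 3(b), this is an unbiased estimate of the linear part of $q\mapsto q[F^t]$, and $\|\hat\theta^t\|_t\le dB$. Also, $q^t$ has conditional mean $c^t$.

Since $\sum_tF^t$ is admissible, it has a minimizer in $Y$. Let $q^*\in Q$ be the marginals of this point, and take $u=(1-1/T)q^*+c^1/T$. Then $\Psi(u)-\Psi(c^1)\le M\log T$. Replacing $q^*$ by $u$ changes the total loss by at most $2B$, because $|q[F^t]|\le B$ on $Q$.

With $\eta=1/(4dB\sqrt T)$, the regret on $Q$ is $O(dBM\sqrt T\log T)$. Theorem 3(a) transfers this bound to the actions played. □

## 8 Lower Bounds

We first complete the classification.

**Corollary 1** (Dichotomy). *Let $\Gamma$ be any finite language. If it is tractable, regret $\mathrm{poly}(n)\cdot\widetilde O(\sqrt T)$ is attainable in polynomial time. Otherwise, unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm has regret $\mathrm{poly}(n)\,T^{1-\epsilon}$ for any fixed $\epsilon>0$. Both statements hold in the settings of Theorems 4 and 5.*

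*Proof.* Only hardness remains. Given a sum of terms, require each term to be finite, replace infinite values by zero, and rescale the sum into $[0,1]$. Distinct values differ by at least an inverse polynomial in the instance size. Run the learner on this fixed loss for polynomially many rounds. If the instance is feasible, Markov's inequality shows that the best action played is optimal with probability at least $2/3$. If it is infeasible, no feasible action can be returned within the time bound. Fact 1 then gives $\mathrm{NP}\subseteq\mathrm{BPP}$, and hence $\mathrm{NP}=\mathrm{RP}$. □

If all admissible losses on $X$ share a minimizer, there is nothing to learn. In every other case the exponent of $T$ is optimal.

**Theorem 6.** *If the admissible losses on $X$ have no common minimizer, every algorithm has worst-case regret $\Omega(\sqrt T)$ on $X$.*

*Proof.* Take a minimal family of admissible terms with no common minimizer. Let $F_0$ be one of them, and let $F_1$ be the sum of the rest. These two functions share no minimizer. Rescale both into $[1/4,3/4]$, and put $F_\lambda=(1-\lambda)F_0+\lambda F_1$.

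The function $\lambda\mapsto\min_XF_\lambda$ is concave and piecewise linear. It is not affine, since otherwise a minimizer of $F_{1/2}$ would minimize both $F_0$ and $F_1$. So it has a breakpoint $\lambda_0\in(0,1)$. For some $c>0$ and all small $\delta$, the gaps of any action under $F_{\lambda_0+\delta}$ and $F_{\lambda_0-\delta}$ sum to at least $c\delta$.

With Bernoulli feedback, the divergence between the two laws of the history is $O(\delta^2T)$. Take $\delta$ to be a small multiple of $T^{-1/2}$. By Pinsker's inequality, the laws are within total variation distance $1/2$. The two regrets then sum to at least $c\delta T/2$. □

Bounded arity cannot be dropped. The following example uses the familiar device of hiding a solution (Svitkina and Fleischer, 2011).

**Example 1.** *On 3-submodular losses of unrestricted arity, every algorithm has worst-case regret at least $T/20$ when $T\le\frac12e^{2n/225}$.*

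*Proof.* Draw $z$ uniformly from $\{1,2,3\}^n$. Let $s(x)$ count the nonzero coordinates of $x$. Let $A(x)=\{j:x_j=z_j\}$ and $\phi(t)=\max(0,t-0.4n)$. Define
$$F_z(x)=\frac12+\frac{s(x)-2\phi(|A(x)|)}{2n}.$$

Suppose $x$ and $y$ have distinct nonzero values in exactly $c$ coordinates. Passing from $(x,y)$ to $(x\sqcap y,x\sqcup y)$ lowers the total of $s$ by $2c$. Moreover, $A(x\sqcap y)=A(x)\cap A(y)$, and $A(x\sqcup y)$ omits at most $c$ elements of $A(x)\cup A(y)$. Since $\phi$ is convex and 1-Lipschitz, the total of $\phi$ falls by at most $c$. Hence $F_z$ is 3-submodular.

We have $F_z(z)=0.4$. If $|A(x)|\le0.4n$, then $F_z(x)\ge0.5$, and this value does not depend on $z$. By Hoeffding's inequality, a fixed $x$ violates this condition with probability at most $e^{-2n/225}$. Couple the learner to its run on the loss $\frac12+s(x)/(2n)$. With probability at least $1/2$, it never violates the condition, and so has regret at least $0.1$ in every round. □

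## 9 Conclusions and Future Work

When graphical models are classified by their potentials and hard constraints, polynomial-time $\sqrt T$ regret has the same boundary as polynomial-time optimization. Bandit feedback and ignorance of the graph do not move that boundary.

We have not determined the best dependence on $n$. Our exponent grows with the domain size and with the arity $r$ in Theorem 1, so the algorithm is not practical as stated. It would be interesting to know whether the overhead $B$ can be reduced to $n^{O(k)}$, with $\Gamma$ affecting only the constant factor.
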